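\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{col}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sd}{\operatorname{sd}}

\title{\bf Sparse Regressions with Several Linear Predictors: Matching Statistical Query Bounds and a Gap for Top-Coded Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous negative binomial regression has two sparse linear predictors and a nonconvex loss. We ask what accuracy can be computed in any model of this kind. The response family is known and Hellinger Lipschitz, and the predictors lie in a fixed box. The covariate vectors are i.i.d.\ and bounded, with second moment matrix bounded below by a small constant, and $d$ of the $p$ covariates are active. We define a modulus $\rho$ from the family alone. For $p\ge d^3$ and $d\log p\lesssim n\lesssim d^{3/2}\log p$, we prove that the minimax squared error of algorithms making polynomially many statistical queries is $\rho(d\log p/n)$, up to constants inside and outside $\rho$ that do not depend on the family. If $\rho(u)=O(u)$, a one-pass algorithm attains the Lasso rate $d\log p/n$. This holds on every box for the heterogeneous negative binomial model and its left-truncated, zero-inflated and hurdle versions. It fails on large boxes when the counts are top-coded at any level of two or more. There $d$ observations suffice up to logarithms, but for $p\ge d^3$ statistical query algorithms need order $d^2\log p$.
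\end{abstract}

\section{Introduction}

Regressions with more covariates than observations are now routine, and the Lasso is the standard tool for them. In a well-conditioned linear model with $d$ active covariates among $p$, its squared error has order $d\log p/n$ (Bickel et al., 2009). It is also a convex program, so the guarantee comes with an algorithm.

Overdispersed counts are less convenient. Heterogeneous negative binomial regression (HNBR) gives the mean and the dispersion a linear predictor each (Hilbe, 2011), and is thus a vector generalized linear model (Yee, 2015). Li, Wei and Lei (2021) fit it with two $\ell_1$ penalties and state an oracle inequality for a global minimizer. Building on Chi (2010), they treat the loss as a function of the vector of linear predictors, confined to a box. This approach asks little of the design or of the response family. However, the loss is not convex, so the inequality does not tell us what can be computed. Which response families allow the Lasso rate to be computed under every well-conditioned design, and what rate is possible for the others?

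Two lines of work give partial answers. The first provides algorithms under sufficient conditions, such as restricted strong convexity (Loh and Wainwright, 2015), a monotone estimating equation (Kakade et al., 2011; Juditsky and Nemirovski, 2019), or a mean that can be fitted before the variance (Kolar and Sharpnack, 2012). The second characterizes sample size exponents in the statistical query (SQ) model for Gaussian or spherically symmetric designs (Damian et al., 2024; Chen et al., 2026; Latourelle-Vigeant and Misiakiewicz, 2026). Quadratic SQ barriers are also known for sparse mixtures of regressions and phase retrieval (Fan et al., 2018). We know of no earlier characterization for a general family when the law of the design is unknown and has no such symmetry.

This paper gives one, for bounded i.i.d.\ designs with second moment matrix bounded below and Hellinger Lipschitz families on a box. Let $\rho(u)$ be the largest mean squared error of a fitted predictor for which the response and the fit together explain at most a fraction $u$ of the error in every direction. For $p\ge d^3$ and $d\log p\lesssim n\lesssim d^{3/2}\log p$, Theorem~\ref{thm:sq} bounds the SQ minimax risk above and below by $\rho(d\log p/n)$, with constants inside and outside $\rho$ that are free of the family. Theorem~\ref{thm:alg} gives a one-pass algorithm on actual samples. For counts the outcome is asymmetric. Deleting all counts below a fixed level preserves the Lasso rate on every box. Pooling the counts above a fixed level creates a quadratic SQ gap on large boxes, although the model stays regular and identifiable.

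Expressing a risk by a modulus follows Donoho and Liu (1991), and attaining it by duality is in the spirit of Polyanskiy and Wu (2019). Our modulus compares matrices of the type used in sliced inverse regression (Li, 1991). The update in our algorithm is that of Kivinen et al.\ (2006), and its restarts are those of Juditsky et al.\ (2020). The lower bound uses the correlation method of Feldman et al.\ (2017) and hidden directions as in Diakonikolas et al.\ (2017, 2022). The new point is that one convex problem yields both the update direction, through its dual, and the hard design, through its primal.

Section 2 introduces the model and the algorithm, and Section 3 states the main results. Section 4 applies them to counts, and Section 5 concludes. The proofs are in the Appendix.

\section{Sparse regressions with several linear predictors}

\subsection{Heterogeneous count regressions and the general model}

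HNBR uses the probability mass function
\begin{equation}\label{nb}
f_s(y)=\frac{\Gamma(k+y)}{\Gamma(k)\,y!}\Big(\frac{\mu}{k+\mu}\Big)^y\Big(\frac{k}{k+\mu}\Big)^k,\qquad \mu=e^{s_1},\quad k=e^{s_2},
\end{equation}
where $s_1,s_2$ are linear in the covariates. The loss $-\log f_s(0)=k\log(1+\mu/k)$ is bounded and nonconstant in $s_2\in\R$, so it is not convex.

More generally, fix a box $\cS=\prod_{j=1}^K[c_j-r_j,c_j+r_j]$ with $r=\min_j r_j>0$, and put $B=2\max_{s\in\cS}\|s\|$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|v\|_A=\|A^{1/2}v\|$. Let $\{P_s:s\in\cS\}$ be a known family with densities $f_s$ relative to a $\sigma$-finite measure. Our only assumption on the family is that, for some $L>0$,
\begin{equation}\label{lip}
\int\big(\sqrt{f_s}-\sqrt{f_t}\big)^2\le L^2\|s-t\|^2,\qquad s,t\in\cS.
\end{equation}
This holds for smooth families with bounded Fisher information. We observe $n$ independent copies of $(X,Y)$. The class $\cP(p,d,\kappa)$, with $p\ge3$, consists of all models in which
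\[
\|X\|_\infty\le1,\qquad \E XX^\top\succeq\kappa^2I_p,\qquad \Theta^*X\in\cS\ \text{a.s.},\qquad Y\mid X\sim P_{\Theta^*X},
\]
and $\Theta^*\in\R^{K\times p}$ has at most $d$ nonzero columns. The law of $X$ is unknown. The constants $C_*$ and those in $O_*(\cdot)$ may depend on the family, its box, $\kappa$ and the order $a$ of Section 3.2. They never depend on $n,p,d$ or $u$.

\subsection{Estimation via minimax working responses}

A \emph{pair} is a finitely supported random element $(T,S)$ of $\cS^2$, together with a response $Y\mid(T,S)\sim P_S$. We think of $S$ as the true predictor and $T$ as its current fit. Set
\[
V=\E\big[(S-T)(S-T)^\top\big],\qquad W=\E\big[\E(S-T\mid T,Y)\,\E(S-T\mid T,Y)^\top\big].
\]
The \emph{modulus} of the family is the nondecreasing function
\begin{equation}\label{rho}
\rho(u)=\sup\{\tr V:\ (T,S)\text{ is a pair with }W\preceq uV\}\le B^2,\qquad u\ge0.
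\end{equation}
It involves no covariates. Put $\lambda_0=K^{-1}\min\{r^2,1/(8L^2)\}$. The dual of (\ref{rho}) says that a single response can improve any guess $t$ that is not already accurate.

\begin{lemma}\label{lem:dual}
Assume (\ref{lip}) and let $0<u\le1$. There are a matrix $A\succeq I_K$ with $\tr A\le2\rho(u)/(\lambda_0u)$ and a measurable $\cS$-valued function $\delta$ such that
\begin{equation}\label{contract}
\E_s\|\delta(t,Y)-s\|_A^2\le(1-u)\|t-s\|_A^2+2u\rho(u),\qquad s\in\cS,\ t\in\R^K.
\end{equation}
\end{lemma}

The function $\delta$ replaces the working response of Fisher scoring. The matrix $A$ balances the $K$ predictors, as the two penalties of Li, Wei and Lei (2021) are meant to do.

Let $q=2\log p$, $\beta=2e\log p$ and $\Psi(v)=\|v\|_q^2/(2\beta)$ for $v\in\R^p$. We apply $\nabla\Psi$ to a matrix row by row. Put
\[
n_0=\Big\lceil\frac{16d\beta}{\kappa^2u}\Big\rceil,\qquad N=\Big\lceil\log_2\frac{2B^2}{\lambda_0u}\Big\rceil.
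\]

\begin{algorithm}[ht]
\caption{Sparse regression with working responses}
{\bf Input:} $d,\kappa,u$, the corresponding $(A,\delta)$, and a starting value $\Theta_0$ (by default $0$)
\begin{algorithmic}
\For{each of $N$ stages}
\State set $G=0\in\R^{K\times p}$;
\For{each of the next $n_0$ observations $(X_i,Y_i)$}
\State set $\Theta_i=\Theta_0+A^{-1/2}\nabla\Psi(G)$ and $t_i=\Theta_iX_i$;
\State add $A^{1/2}\{\delta(t_i,Y_i)-t_i\}X_i^\top$ to $G$;
\EndFor
\State average these $\Theta_i$, keep the $d$ largest columns in $\|\cdot\|_A$, and call the result $\Theta_0$;
\EndFor
\State \Return $\widehat\Theta=\Theta_0$
\end{algorithmic}
\end{algorithm}

\begin{rem}\label{rem:comp}
For fixed $K$, Algorithm 1 takes $O(np)$ operations and at most $n$ evaluations of $\delta$. The inputs $(A,\delta)$ depend neither on $p$ nor on the data. To tabulate them, replace $\rho(u)$ in Lemma~\ref{lem:dual} by a variable $\varrho$ and put $\psi=A(\delta-t)$. Then (\ref{contract}) becomes
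\[
\E_s\big[\psi^\top A^{-1}\psi-2\psi^\top(s-t)\big]+u\|s-t\|_A^2\le2u\varrho,
\]
which is jointly convex in $(A,\psi,\varrho)$. For the families of Section 4, restrict $s,t$ to a grid of mesh $u^2/C_*$ and pool an upper tail of probability at most $u^2/C_*$. Minimizing $\varrho$ is then a semidefinite program of size polynomial in $1/u$. Once $\delta$ is projected onto $\cS$ in $\|\cdot\|_A$, the loss is at most $B^2\tr A=O_*(\varrho/u)$. By (\ref{lip}), the two reductions therefore cost $O(u\varrho)$, which affects only numerical constants.
\end{rem}

\section{Main results}

\subsection{$\ell_2$-estimation error of the one-pass algorithm}

\begin{theorem}\label{thm:alg}
Assume (\ref{lip}). The following hold for every model in $\cP(p,d,\kappa)$.

(i) If $0<u\le1$ and $n\ge Nn_0$, Algorithm 1 satisfies $\E\|\widehat\Theta-\Theta^*\|^2\le17\rho(u)/\kappa^2$.

(ii) Suppose that $\rho(u)\le\gamma u$ on $(0,1]$. Then successive runs with $u=1,1/2,1/4,\dots$, each using a bounded number of stages, give for every $n$
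\[
\E\|\widehat\Theta-\Theta^*\|^2\le C\,\frac{d\log p}{\kappa^4n},
\]
where $C$ depends only on $\gamma,\lambda_0$ and $B$.
\end{theorem}

\subsection{Matching statistical query bounds}

We use a version of the SQ model (Kearns, 1998; Feldman et al., 2017; Fan et al., 2018). For an integer $a\ge1$, an algorithm of \emph{order $a$} makes at most $p^a$ adaptive queries. A query is a bounded measurable function $\phi(x,y)$. An answer is admissible if its distance from $\E\phi(X,Y)$ is at most
\begin{equation}\label{tol}
\frac{\sd\phi(X,Y)}{\sqrt m}+\frac{\|\phi\|_\infty}{m},\qquad m=\frac{n}{a\log p}.
\end{equation}
Up to a constant, this is the accuracy that Bernstein's inequality gives for $p^a$ sample means. The algorithm may be randomized, and its computation between queries is unrestricted.

\begin{theorem}\label{thm:sq}
Assume (\ref{lip}), and fix $a\ge1$ and $0<\kappa^2\le1/(40K)$. There is a constant $C_*$ such that the following hold whenever
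\[
p\ge d^3\qquad\text{and}\qquad1024K\kappa^{-2}d\log p\le n\le d^{3/2}(\log p)/C_*.
\]

(i) There is an algorithm of order $4$ that satisfies, for every model in $\cP(p,d,\kappa)$ and all admissible answers,
\[
\|\widehat\Theta-\Theta^*\|^2\le\frac{33}{\kappa^2}\,\rho\Big(\frac{1024K}{\kappa^2}\cdot\frac{d\log p}{n}\Big).
\]

(ii) For every algorithm of order $a$ there are a model in $\cP(p,d,\kappa)$ and admissible answers such that, with probability at least $1/2$,
\[
\|\widehat\Theta-\Theta^*\|^2\ge\frac1{32}\,\rho\Big(\frac1{1280K^2}\cdot\frac{d\log p}{n}\Big).
\]
\end{theorem}

The condition in Theorem~\ref{thm:alg}(ii) is therefore necessary in the SQ model.

\begin{col}\label{cor}
Assume (\ref{lip}), and fix $a\ge1$ and $0<\kappa^2\le1/(40K)$.

(i) Suppose that $\rho(u)/u$ is unbounded on $(0,1]$. For every $C$ there are $n,p,d$ for which every algorithm of order $a$ has squared error above $Cd\log p/n$.

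(ii) Suppose that $\rho(0)>0$. If $d\ge C_*$, $p\ge d^3$ and $n\le d^2(\log p)/C_*$, every algorithm of order $a$ has squared error at least $\rho(0)/16$.

Both conclusions hold with probability at least $1/2$, for some model in $\cP(p,d,\kappa)$ and some admissible answers.
\end{col}

\begin{rem}
The family enters the two bounds of Theorem~\ref{thm:sq} only through $\rho$. So within the stated range, the theorem also captures how the risk depends on the size of the box.
\end{rem}

\begin{rem}
Intermediate rates occur. Take $P_s=N(s^3,1)$ on $[-1,1]$ and $u\le1$. The pair $T=0$, $S=\pm u^{1/6}$ gives $\rho(u)\ge u^{1/3}$. Conversely, $(s^3-t^3)(s-t)\ge(s-t)^4/4$, so $W\le uV$ implies $V^2/4\le\E(Y-T^3)(S-T)\le\sqrt{5uV}$. Hence $\rho(u)\asymp u^{1/3}$.
\end{rem}

\section{Applications to overdispersed count data}

Let $Y$ follow (\ref{nb}) and let $y_0\ge0$ be an integer. All the families below have bounded Fisher information on boxes, so they satisfy (\ref{lip}).

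\subsection{Truncated and zero-inflated counts}

The \emph{left-truncated} family is the law of $Y$ given $Y\ge y_0$. The case $y_0=0$ is HNBR itself. In the \emph{zero-modified} family, which has $K=3$, a left-truncated count is replaced by $0$ with probability $1/(1+e^{s_3})$. This is the zero-inflated model if $y_0=0$ and the hurdle model if $y_0=1$.

\begin{theorem}\label{thm:easy}
For every $y_0\ge0$ and every box, the left-truncated and zero-modified families satisfy $\rho(u)=O_*(u)$. Hence, by Theorem~\ref{thm:alg} and Remark~\ref{rem:comp}, mean squared error $O_*(d\log p/n)$ is attained over $\cP(p,d,\kappa)$ in polynomial time.
\end{theorem}

For HNBR itself one could fit the mean first and the dispersion second. After truncation the mean depends on both predictors, and the proof uses analytic continuation of the generating function instead.

\subsection{Top-coded counts}

Surveys often end a scale with a category such as ``ten or more doctor visits''. The \emph{top-coded} family is the law of $\min(Y,y_0)$.

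\begin{theorem}\label{thm:hard}
Consider the top-coded family with any $y_0\ge2$.

(i) On every box, if $n\ge C_*d\log p\log(2n)$, an exhaustive search estimator has mean squared error $O_*(d\log(np)/n)$ over $\cP(p,d,\kappa)$.

(ii) On every sufficiently small box around a given center, $\rho(u)=O_*(u)$.

(iii) There is a box $\cS_0$, depending only on $y_0$, such that $\rho(0)>0$ on every box containing $\cS_0$. On these boxes the lower bound of Corollary~\ref{cor}(ii) applies.
\end{theorem}

\begin{rem}
The top-coded family is smooth and identifiable, with nonsingular Fisher information. Its gap is not caused by a sign symmetry, as it is in phase retrieval. The cause is a nondegenerate prior on $(\log\mu,\log k)$ whose posterior mean is the same for every top-coded count.
\end{rem}

\section{Conclusion and future study}

In the range of Theorem~\ref{thm:sq}, a Bayesian problem with one observation and $K$ parameters determines the SQ minimax risk of a high-dimensional regression. Its dual supplies the algorithm.

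Our lower bounds concern SQ algorithms and worst-case designs. We do not prove them for all polynomial-time algorithms. Our algorithms use an i.i.d.\ design and know $d$, $\kappa$ and the box. For general $\rho$, the one-pass algorithm needs the extra logarithmic factor $N$ in its sample size. It remains to find the risk for $n\gg d^{3/2}\log p$, where second-order statistics of $X$ may help, and to find how large a box must be before top-coding causes a gap.

\appendix
\section{Proofs}

If finitely many pairs are mixed, then $V$ is averaged and $W$ is at most the average in the order $\preceq$. This is because revealing which pair was drawn can only increase $W$.

\begin{lemma}\label{lem:local}
For $0<u\le1$ there is a pair with $V=\lambda_0uI$ and $W\preceq uV/2$.
\end{lemma}
\begin{proof}
Let $\epsilon^2=K\lambda_0u$, $T=c$ and $S=c\pm\epsilon e_j$ with a fair sign. Write $f_\pm$ for the two densities. Then $V=\epsilon^2e_je_j^\top$, and $W$ is $V$ multiplied by
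\[
\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le4L^2\epsilon^2\le\frac u2.
\]
Now mix uniformly over $j$.
\end{proof}

\noindent\textbf{The proof of Lemma \ref{lem:dual}.}
\begin{proof}
The set of $(V,W')$ such that some pair has matrices $V$ and $W\preceq W'$ is convex. On this set, (\ref{rho}) maximizes a linear function subject to $uV-W'\succeq0$. Lemma~\ref{lem:local} gives Slater's condition and shows that $\rho(u)>0$. So there is a Lagrange multiplier $\Lambda\succeq0$ such that every pair satisfies
\begin{equation}\label{lag}
\tr V+\tr\{\Lambda(uV-W)\}\le\rho(u).
\end{equation}
Put $A=I+u\Lambda$. Inserting the pair of Lemma~\ref{lem:local} gives $\lambda_0u\tr A/2\le\rho(u)$. Multiplying (\ref{lag}) by $u$ and using $W\succeq0$ gives $u\tr(AV)-\tr(AW)\le u\rho(u)$.

Fix $t\in\cS$, take $T\equiv t$, and let $S$ have any finitely supported prior. The posterior mean lies in $\cS$, and
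\[
\E\|\E(S\mid Y)-S\|_A^2=\tr\{A(V-W)\}\le(1-u)\E\|t-S\|_A^2+u\rho(u).
\]
We may take the dominating measure to be finite. The $\cS$-valued estimators then form a convex, weakly compact subset of $L^2$. On this set the payoff $\E\|\delta(Y)-S\|_A^2-(1-u)\E\|t-S\|_A^2$ is convex and norm continuous, hence weakly lower semicontinuous. It is affine in the prior. The minimax theorem of Fan (1953) therefore gives one estimator whose payoff is at most $u\rho(u)$ for every prior, including every point mass.

For $t\in\R^K$, first project $t$ onto $\cS$ in $\|\cdot\|_A$, which does not increase $\|t-s\|_A$. Then round to a finite grid in $\cS$ so fine that $\|t-s\|_A^2$ changes by at most $u\rho(u)$. Use the estimator of that grid point.
\end{proof}

In the next two proofs we write $\rho=\rho(u)$. We also multiply coefficients, predictors and working responses by $A^{1/2}$, so that $\|\cdot\|_A$ becomes $\|\cdot\|$. Since $A\succeq I$, error bounds carry over to the original coordinates. In the new coordinates $\cS$ has diameter at most $B_A=B\sqrt{\tr A}$, and
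\begin{equation}\label{init}
\kappa^2\|\Theta^*\|^2\le B_A^2\le\frac{2B^2\rho}{\lambda_0u}\le2^N\rho.
\end{equation}
Keeping the $d$ largest columns of a matrix is a best approximation among matrices with at most $d$ nonzero columns. It therefore at most doubles the distance to $\Theta^*$.

\medskip
\noindent\textbf{The proof of Theorem \ref{thm:alg}.}
\begin{proof}
(i) The function $\|\cdot\|_q^2/2$ is $(q-1)$-smooth in $\|\cdot\|_q$, and $(q-1)p^{2/q}\le\beta$. Together with H\"older's inequality, this gives
\[
\Psi(v+w)\le\Psi(v)+\langle\nabla\Psi(v),w\rangle+\tfrac12\|w\|_\infty^2,\qquad
\langle v,w\rangle\le\Psi(v)+\tfrac\beta2\|w\|_1^2.
\]
Within a stage, put $s_i=\Theta^*X_i$, $\delta_i=\delta(t_i,Y_i)$ and $\psi_i=\delta_i-t_i$. Telescope the first inequality along each row of $G$. Apply the second to the final value of that row and the same row of $\Theta^*-\Theta_0$, which has at most $2d$ nonzero entries. Summing over rows gives
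\begin{equation}\label{regret}
\sum_i\big(\|t_i-s_i\|^2-\|\delta_i-s_i\|^2\big)=\sum_i\big(2\langle\psi_i,s_i-t_i\rangle-\|\psi_i\|^2\big)\le2d\beta\|\Theta_0-\Theta^*\|^2.
\end{equation}
Let $\cE=\E\|\Theta_0-\Theta^*\|^2$. Since $(X_i,Y_i)$ is independent of $\Theta_i$, (\ref{contract}) yields
\[
\frac{\kappa^2}{n_0}\sum_i\E\|\Theta_i-\Theta^*\|^2\le\frac1{n_0}\sum_i\E\|t_i-s_i\|^2\le\frac{2d\beta\cE}{un_0}+2\rho\le\frac{\kappa^2\cE}8+2\rho.
\]
After averaging and thresholding, the mean squared error is at most $\cE/2+8\rho/\kappa^2$. By (\ref{init}), it is at most $17\rho/\kappa^2$ after $N$ stages.

(ii) Now $\tr A\le2\gamma/\lambda_0$ for every $u$. Run (i) with $u=1$, and start each later run from the previous output. Suppose that the run with parameter $2u$ ends with error at most $34\gamma u/\kappa^2$ in the original coordinates. In the coordinates for $u$ this error is at most $68\gamma^2u/(\lambda_0\kappa^2)$. So $\lceil\log_2(68\gamma/\lambda_0)\rceil$ stages reduce it to $17\gamma u/\kappa^2$. The sample sizes grow geometrically, and reaching $u$ takes at most $C'd\log p/(\kappa^2u)$ observations, with $C'=C'(\gamma,\lambda_0,B)$. Return the output of the last complete run. If no run is complete, return $0$, whose squared error is at most $B^2/\kappa^2$.
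\end{proof}

\noindent\textbf{The proof of Theorem \ref{thm:sq}(i).}
\begin{proof}
Let $m=n/(4\log p)$ and $u=256Kd/(\kappa^2m)\le1$. The hypotheses force $d$ to be large and $1\le m\le d^{3/2}$. Thus $u\ge d^{-1/2}$ and $u^2m\ge\sqrt d$, and (\ref{init}) gives $B_A^2/m\le u\rho$.

A stage starts from $\Theta_0$ with at most $d$ nonzero columns and a known bound $\|\Theta_0-\Theta^*\|^2\le\cE$. Initially $\Theta_0=0$ and $\cE=2^N\rho/\kappa^2$. The entrywise $\ell_1$ ball of radius $R=\sqrt{2Kd\cE}$ around $\Theta_0$ contains $\Theta^*$. For $\Theta$ in this ball, $\psi=\delta(\Theta X,Y)-\Theta X$ satisfies $\|\psi\|\le B_A+2R$ almost surely. Query the entries of $\psi X^\top$, clipped at this level, and let $G$ be the matrix of answers. By (\ref{tol}),
\[
2\big|\langle G-\E\psi X^\top,\Theta^*-\Theta\rangle\big|\le4R\Big(\sqrt{\frac{\E\|\psi\|^2}m}+\frac{B_A+2R}m\Big)\le\E\|\psi\|^2+\frac{16R^2+B_A^2}m.
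\]
By (\ref{contract}), $2\E\langle\psi,(\Theta^*-\Theta)X\rangle-\E\|\psi\|^2\ge u\kappa^2\|\Theta-\Theta^*\|^2-2u\rho$. Since $16R^2/m=u\kappa^2\cE/8$, we obtain
\begin{equation}\label{cut}
2\langle G,\Theta^*-\Theta\rangle\ge u\big(\kappa^2\|\Theta-\Theta^*\|^2-3\rho-\kappa^2\cE/8\big).
\end{equation}
Also $\|G\|\le\bar G:=3\sqrt{Kp}(B_A+2R)$. Starting at $\Theta_0$, make $J$ steps $\Theta\mapsto\Theta+RG/(\bar G\sqrt J)$, each followed by Euclidean projection onto the ball. Telescoping the squared distance to $\Theta^*$ shows that the left side of (\ref{cut}) averages at most $2R\bar G/\sqrt J$. Choose the least $J$ that makes this at most $u\rho$. Averaging and thresholding then give the new bound $\cE/2+16\rho/\kappa^2$. After $N$ stages the bound is at most $33\rho/\kappa^2$.

Throughout, $\cE=O_*(\rho/u)$, so $J=O_*(pd^2/u^4)=O_*(pd^4)$. The total number of queries is $O_*(p^2d^4\log d)$, which is at most $p^4$ for large $d$.
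\end{proof}

The lower bounds come from hiding a pair inside a design.

\begin{lemma}\label{lem:low}
Let a pair satisfy $V\ne0$ and $W\preceq uV$ with $0<u\le1$, and let $\lambda$ be the smallest nonzero eigenvalue of $V$. Suppose that
\[
\kappa^2\le\frac1{40K},\qquad p\ge d^3,\qquad\lambda ud\ge C_*,\qquad u\le\frac{d\log p}{1280K^2n},
\]
where $C_*$ is sufficiently large and does not depend on the pair. Then the conclusion of Theorem~\ref{thm:sq}(ii) holds with the lower bound $\tr V/8$.
\end{lemma}
\begin{proof}
As $\lambda\le B^2$ and $u\le1$, the numbers $d$, $ud$ and $\lambda d$ are all large. Mix the pair equally with the pair in which $T=S$ is uniform on the corners of $\cS$. This halves $V$ and $\lambda$ and preserves $W\preceq uV$. We keep the same notation and prove the bound $\tr V/4$.

\medskip
\emph{(i). Rounding.}
Let $K'$ be the rank of $V$. Write $S-T=MU$, where $M\in\R^{K\times K'}$, $MM^\top=V$ and $\E UU^\top=I$. Then
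\[
\|M\|\le B,\qquad\|U\|\le B/\sqrt\lambda,\qquad\E\|\E(U\mid T,Y)\|^2\le Ku.
\]
Choose an even integer $b$ with $d/(2K)\le b\le(d-K-1)/K$. Round $U$ to a nearest point $U'$ of $(2/\sqrt b)\mathbb Z^{K'}$, so that $\|U'-U\|\le\sqrt{K/b}$. Both $\|U\|$ and $\|U'\|$ are at most $H=2B/\sqrt\lambda$. The vector $Z=\sqrt b\,U'$ has even integer entries, with $|Z_j|\le H\sqrt b\le b/2$. Put
\[
\eta=(B/r)\sqrt{K/b},\qquad S'=c+(1-\eta)(T-c+MU').
\]
Then $|S'_j-c_j|\le(1-\eta)(r_j+\eta r)\le r_j$, so $S'\in\cS$. Also $\|S'-S\|=O_*(d^{-1/2})$. Draw $Y'\mid(T,S)\sim P_{S'}$.

Let $g(T,Y')=\E(U'\mid T,Y')$, choosing a version with $\|g\|\le H$ everywhere. Put
\[
w^2=\E\|g(T,Y')\|^2,\qquad h=HL\max\|S'-S\|=O_*\big((\lambda d)^{-1/2}\big).
\]
By (\ref{lip}) and the triangle inequality in $L^2$, $\E\|g(T,Y)\|^2\le(w+h)^2$. Factoring $f_{S'}-f_S$ as a difference of squares and using the Cauchy--Schwarz inequality, we get
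\begin{align*}
w^2&=\E\langle g(T,Y'),U'-U\rangle+\E\int\langle g(T,\cdot),U\rangle(f_{S'}-f_S)+\E\langle g(T,Y),U\rangle\\
&\le w\sqrt{K/b}+h(2w+h)+\sqrt{Ku}\,(w+h)\le(w+h)\big(\sqrt{K/b}+2h+\sqrt{Ku}\big).
\end{align*}
Since $ud$ and $\lambda ud$ are large, it follows that
\begin{equation}\label{stable}
w\le\sqrt{K/b}+3h+\sqrt{Ku}\le2\sqrt{Ku}.
\end{equation}

\emph{(ii). The design.}
Given $(T,S,Y')$, let $\xi\in\{-1,1\}^{K'\times b}$ be uniform subject to having row sums $Z$. The first $K+1$ covariates are $X^0=(1,((T_j-c_j)/r_j)_{j\le K})$. Among the others, form $K'b$ disjoint groups of size $\ell=\lfloor p/d\rfloor$, one for each entry of $\xi$. An index $\omega$ selects one position in each group, and that position holds the corresponding entry of $\xi$. All remaining covariates are independent fair signs. Let $Q_\omega$ be the law of $(X,Y')$, with expectation $\E_\omega$.

We have $S'=\Theta_\omega X$, where the first $K+1$ columns of $\Theta_\omega$ do not depend on $\omega$. The column of each selected position in row $j$ of $\xi$ is $(1-\eta)Me_j/\sqrt b$, and the other columns vanish. So at most $d$ columns are nonzero, and $Y'\mid X\sim P_{\Theta_\omega X}$.

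To check the eigenvalue condition, decompose $v\in\R^p$ orthogonally so that
\[
v^\top X=v_0^\top X^0+v_1^\top U'+v_2^\top X,\qquad\|v\|^2=\|v_0\|^2+\|v_1\|^2+\|v_2\|^2.
\]
Here $v_2$ vanishes on the first $K+1$ positions and sums to zero over the selected positions of each row. Given $(T,S)$, the product of two distinct entries of row $j$ has mean $(Z_j^2-b)/(b^2-b)\le1/4$. So $v_2^\top X$ has conditional mean zero and conditional variance at least $3\|v_2\|^2/4$.

Put $\sigma^2=\E(v_0^\top X^0+v_1^\top U')^2$. On the corner component $U'=0$, which gives $\sigma^2\ge\|v_0\|^2/2$. The triangle inequality gives $\sigma\ge\|v_1\|/2-\sqrt{K+1}\|v_0\|$. Hence $\|v_1\|\le6\sqrt K\sigma$ and $\|v_0\|^2+\|v_1\|^2\le40K\sigma^2$. Thus every $Q_\omega$ belongs to $\cP(p,d,\kappa)$.

\medskip
\emph{(iii). Correlations.}
Let $Q_0$ keep the law of $(X^0,Y')$ and make all other covariates independent fair signs. For a set $I$ of groups, put $g_I=\E(\prod_{i\in I}\xi_i\mid T,Y')$. Fourier expansion on the cube gives
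\[
\Delta_\omega:=\frac{dQ_\omega}{dQ_0}-1=\sum_{I\ne\emptyset}g_I\prod_{i\in I}X_{\omega(i)},\qquad
\E_0\Delta_\omega\Delta_{\omega'}=\sum_{\emptyset\ne I\subseteq O}\E g_I^2\in[0,2^{|O|}],
\]
where $O$ is the set of groups on which $\omega$ and $\omega'$ agree. For $|I|=1$, (\ref{stable}) gives $\E g_I^2\le4Ku/b$.

Let $D=16a$, so that $D\le b/2$. Given $Z$, let $\pi_l$ be the mean of a product of $l$ distinct entries of row $j$. Multiplying this product by the row sum gives $Z_j\pi_l=l\pi_{l-1}+(b-l)\pi_{l+1}$. By induction,
\[
|\pi_l|\le\zeta^l\quad(l\le D),\qquad\zeta=\big(2\|U'\|+\sqrt{2D}\big)/\sqrt b\le1.
\]
The rows are independent given $Z$, and $\E\|U'\|^4\le4KH^2$. So for $2\le|I|\le D$, Jensen's inequality gives $\E g_I^2\le\E\zeta^4=O_*(1/(\lambda d^2))$. This is at most $2^{-D}u/b$ because $\lambda ud$ is large. Consequently, when $|O|\le D$,
\[
\E_0\Delta_\omega\Delta_{\omega'}\le(4KD+1)u/b\le\alpha/2,\qquad\alpha:=320K^2au/d.
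\]
The hypotheses give $2/p\le\alpha\le\min\{1/4,1/(4m)\}$.

For independent uniform $\omega,\omega'$ we have $\Pr(|O|\ge l)\le(d/\ell)^l$. Moreover $2d/\ell\le4p^{-1/3}\le p^{-1/4}$. Therefore $\E[2^{|O|}1\{|O|>D\}]\le p^{-D/4}=p^{-4a}$.

\medskip
\emph{(iv). Answering the queries.}
For a bounded $\phi$, let $\Omega$ be the set of $\omega$ with $\E_0\phi\Delta_\omega>(\alpha\E_0\phi^2)^{1/2}$, and let $\nu$ be its proportion. Let $\bar\Delta$ be the average of $1_\Omega(\omega)\Delta_\omega$ over all $\omega$. The Cauchy--Schwarz inequality and step (iii) give
\[
\nu^2\alpha\le\E_0\bar\Delta^2\le\nu^2\alpha/2+p^{-4a},\qquad\text{so}\qquad\nu\le p^{1/2-2a}.
\]
For a query $\phi$, put $\bar\phi=\phi-\E_0\phi$ and $\sigma_0^2=\E_0\bar\phi^2$. Apply the last bound to $\bar\phi$, $-\bar\phi$ and $-\bar\phi^2$. Outside a proportion $3p^{1/2-2a}$ of the indices,
\[
|\E_\omega\bar\phi|\le\sqrt\alpha\,\sigma_0,\qquad\sigma_0^2\le\E_\omega\bar\phi^2+2\sqrt\alpha\,\|\phi\|_\infty\sigma_0.
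\]
The second inequality implies $\sigma_0\le\sd_\omega\phi+|\E_\omega\bar\phi|+2\sqrt\alpha\|\phi\|_\infty$. Inserting this in the first gives
\[
|\E_\omega\phi-\E_0\phi|\le2\sqrt\alpha\,\sd_\omega\phi+4\alpha\|\phi\|_\infty.
\]
As $4\alpha\le1/m$, the answer $\E_0\phi$ is admissible under $Q_\omega$.

Answer $\E_0\phi$ whenever it is admissible, and the true mean otherwise. Fix the internal randomness of the algorithm. Take a union bound over the queries that it makes when every answer is $\E_0\phi$. Its output is then the same matrix for all but a proportion $3p^{-1/2}$ of the indices.

If $O=\emptyset$, then $\|\Theta_\omega-\Theta_{\omega'}\|^2=2(1-\eta)^2\tr V\ge\tr V$. So any two indices for which this common output has squared error below $\tr V/4$ must agree on some group. Their proportion is thus at most $\sqrt{d/\ell}$. Finally $3p^{-1/2}+\sqrt{d/\ell}\le1/2$, and averaging over the internal randomness gives the required $\omega$.
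\end{proof}

\noindent\textbf{The proofs of Theorem \ref{thm:sq}(ii) and Corollary \ref{cor}.}
\begin{proof}
Let $u=d\log p/(1280K^2n)\le1$. Take a pair with $W\preceq uV$ and $\tr V\ge\rho(u)/2$, and mix it equally with the pair of Lemma~\ref{lem:local}. The mixture has $W\preceq uV$, $\tr V\ge\rho(u)/4$ and $\lambda\ge\lambda_0u/2$. The upper bound on $n$ makes $u^2d$ large, so Lemma~\ref{lem:low} proves the theorem.

For Corollary~\ref{cor}(i), choose $u$ with $\rho(u)/u$ large. Such a $u$ is small, because $\rho\le B^2$. Apply Theorem~\ref{thm:sq}(ii) with $d$ large, $p=d^3$ and $n=\lfloor d\log p/(1280K^2u)\rfloor$. For part (ii), fix a pair with $W=0$ and $\tr V\ge\rho(0)/2$. Apply Lemma~\ref{lem:low} with $u=C_*/(\lambda d)$, where $C_*$ is the constant of that lemma.
\end{proof}

\begin{lemma}\label{lem:crit}
Suppose that $\psi(t,y)\in\R^K$ satisfies $\E_s\|\psi(t,Y)\|^2\le\gamma$ and $\langle\E_s\psi(t,Y),s-t\rangle\ge\|s-t\|^2$ for all $s,t\in\cS$. Then $\rho(u)\le\gamma u$.
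\end{lemma}
\begin{proof}
If $W\preceq uV$, then $\tr V\le\E\langle\psi(T,Y),S-T\rangle\le\sqrt{\gamma\tr W}\le\sqrt{\gamma u\tr V}$.
\end{proof}

\noindent\textbf{The proof of Theorem \ref{thm:easy}.}
\begin{proof}
First let $\cS\subset\R^2$, and let $\E_s$ refer to the untruncated law (\ref{nb}). Let $\mathcal F$ be the closed span in $C^1(\cS)$ of the functions $s\mapsto f_s(y)$ with $y>y_0$. We claim that $\mathcal F$ contains $1$, $\mu$ and $\mu^2(1+1/k)$.

Put $F_z(s)=(1+\mu z/k)^{-k}$, which equals $\E_s(1-z)^Y$ for $|1-z|\le1$. The map $z\mapsto F_z\in C^1(\cS)$ is analytic near $[0,\infty)$, and its Taylor coefficients at $z=1$ are $(-1)^yf_s(y)$. It tends to zero in $C^1(\cS)$ as $z\to+\infty$, since $k$ is bounded below on $\cS$. Let $\Lambda$ be a continuous linear functional that vanishes on $\mathcal F$. Then $\Lambda F_z$ is a polynomial in $z$ that tends to zero, so it vanishes identically. Its value and first two derivatives at $z=0$ show that $\Lambda$ annihilates the three functions. The Hahn--Banach theorem proves the claim.

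The map $s\mapsto(\mu,-\epsilon\mu^2(1+1/k))$ has Jacobian
\[
\begin{pmatrix}\mu&0\\-2\epsilon\mu^2(1+1/k)&\epsilon\mu^2/k\end{pmatrix}.
\]
For small $\epsilon>0$ its symmetric part is positive definite on $\cS$. This property survives small $C^1$ perturbations. By the claim, there are functions $\phi(y)\in\R^2$ and $\chi(y)\in\R$, with finite support in $\{y>y_0\}$, such that $\E_s\chi\ge1/2$ and $\tau(s)=\E_s\phi/\E_s\chi$ satisfies
\[
\langle\tau(s)-\tau(t),s-t\rangle\ge\|s-t\|^2/C_*,\qquad s,t\in\cS.
\]
Put $\psi(t,y)=\phi(y)-\tau(t)\chi(y)$. It is bounded, and under the truncated law its mean is $\tau(s)-\tau(t)$ times a factor that is at least $1/2$. So Lemma~\ref{lem:crit} applies to a multiple of $\psi$.

Since $\psi(t,0)=0$, zero modification only multiplies this mean by $1/(1+e^{-s_3})$. Let $\tau_3(s)$ be the probability of a positive response in the zero-modified family. It is smooth and $\partial\tau_3/\partial s_3>0$, so
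\[
(\tau_3(s)-\tau_3(t))(s_3-t_3)\ge(s_3-t_3)^2/C_*-C_*\sum_{j\le2}(s_j-t_j)^2.
\]
Append $\epsilon'(1\{y>0\}-\tau_3(t))$ to $\psi$ as a third coordinate. For small $\epsilon'>0$, Lemma~\ref{lem:crit} applies again.
\end{proof}

\noindent\textbf{The proof of Theorem \ref{thm:hard}.}
\begin{proof}
Let $\phi(y)=(1\{y=0\},1\{y=1\})$, whose mean is $\tau(s)=(f_s(0),f_s(1))$. With $x=\mu/k$,
\[
-\log f_s(0)=k\log(1+x),\qquad f_s(1)/f_s(0)=kx/(1+x).
\]
Their ratio $(1+1/x)\log(1+x)$ has derivative $(x-\log(1+x))/x^2>0$. So $x$, and then $k$, are smooth functions of $\tau$. Hence $\tau$ has an invertible Jacobian $\dot\tau$ and is bi-Lipschitz on every box.

(i) Let $\Pi$ be the Euclidean projection onto $\cS$. Consider the matrices $\Theta$ with at most $d$ nonzero columns and entries in $(nd)^{-1}\mathbb Z\cap[-B/\kappa,B/\kappa]$. The logarithm of their number is $O_*(d\log(np))$, and one of them satisfies $\|\Theta X-\Theta^*X\|=O_*(1/n)$. Using half of the sample, choose $\widetilde\Theta$ among them to minimize $\sum_i\|\phi(Y_i)-\tau(\Pi(\Theta X_i))\|^2$.

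For bounded responses, least squares over $J$ bounded functions has mean squared error at most twice the best in the class plus $O((1+\log J)/n)$ (Gy\"orfi et al., 2002, Theorem 7.1; the proof is the same for vector responses). So $\hat s(x)=\Pi(\widetilde\Theta x)$ satisfies
\[
\epsilon:=\E\|\hat s(X)-\Theta^*X\|^2=O_*(d\log(np)/n).
\]
On the other half, run $\lceil\log_2n\rceil$ stages of Algorithm 1 with $A=I$, $u=1$ and $\hat s(X_i)$ in place of $\delta(t_i,Y_i)$. Inequality (\ref{regret}) holds for arbitrary $\delta_i$. Each stage therefore turns an error bound $\cE$ into $\cE/2+4\epsilon/\kappa^2$, which proves (i).

(ii) On a small box around $c$, the matrix $\dot\tau(c)^{-1}\dot\tau(s)$ is within $1/2$ of $I$ in operator norm. Apply Lemma~\ref{lem:crit} to $\psi(t,y)=2\dot\tau(c)^{-1}(\phi(y)-\tau(t))$.

(iii) Let $\bar f_s\in\R^{y_0+1}$ be the top-coded mass function, and fix $t=(-\log2,0)$. We show that the convex cone generated by the matrices $(s-t)\bar f_s^\top$, $s\in\R^2$, is all of $\R^{2\times(y_0+1)}$. If it is not, it lies in a closed half-space through the origin. Then there are $\psi_1,\psi_2\in\R^{y_0+1}$, not both zero, with
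\begin{equation}\label{sep}
(s_1-t_1)\langle\psi_1,\bar f_s\rangle+s_2\langle\psi_2,\bar f_s\rangle\ge0,\qquad s\in\R^2.
\end{equation}
Taking $s_1=t_1$ and $s_2\to0$ from both sides gives $\langle\psi_2,\bar f_t\rangle=0$. Dividing (\ref{sep}) by $s_2\to+\infty$ shows that $\psi_2$ has nonnegative mean under every top-coded Poisson law. But $\bar f_t$ is the mixture of these laws with the positive density $2e^{-2\mu}$. So all these means vanish, and completeness of the Poisson family gives $\psi_2=0$.

Now let $s_1\to t_1$ from both sides in (\ref{sep}). This gives $\langle\psi_1,\bar f_s\rangle=0$ whenever $\mu=1/2$. That is, for all $k>0$,
\[
\psi_1(y_0)\Big(1+\frac1{2k}\Big)^k+\sum_{y<y_0}\{\psi_1(y)-\psi_1(y_0)\}\frac{k(k+1)\cdots(k+y-1)}{y!\,(2k+1)^y}=0.
\]
The sum is smooth at $k=0$, while $(1+1/(2k))^k$ has unbounded derivative as $k\downarrow0$. Hence $\psi_1(y_0)=0$. The rational functions in the sum are linearly independent, because the one indexed by $y$ has a pole of exact order $y$ at $k=-1/2$. Hence $\psi_1=0$, a contradiction.

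In particular, for any $s^0\ne t$, the matrix $-(s^0-t)\bar f_{s^0}^\top$ is a finite nonnegative combination of the generators. Adding $(s^0-t)\bar f_{s^0}^\top$ and normalizing the weights gives a finitely supported $S$ with $\Pr(S=s^0)>0$ and $\E[(S-t)\bar f_S^\top]=0$. The pair $(t,S)$ has $W=0$ and $V\ne0$. Take for $\cS_0$ any box that contains $t$ and the support of $S$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bickel, P., Y. Ritov and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.

Chen, S., B. Wu, M. Lu, Z. Yang and T. Wang (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

Chi, Z. (2010). Stochastic Lipschitz continuity for high dimensional Lasso with multiple linear covariate structures or hidden linear covariates. arXiv preprint.

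Damian, A., L. Pillaud-Vivien, J. Lee and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. \emph{COLT}.

Diakonikolas, I., D. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

Diakonikolas, I., D. Kane and Y. Sun (2022). Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. \emph{COLT}.

Donoho, D. and R. Liu (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.

Fan, J., H. Liu, Z. Wang and Z. Yang (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39.

Feldman, V., E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64.

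Gy\"orfi, L., M. Kohler, A. Krzy\.zak and H. Walk (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

Hilbe, J. (2011). \emph{Negative Binomial Regression}, 2nd ed. Cambridge University Press.

Juditsky, A., A. Kulunchakov and H. Tsyntseus (2020). Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365.

Juditsky, A. and A. Nemirovski (2019). Signal recovery by stochastic optimization. \emph{Autom. Remote Control} 80.

Kakade, S., A. Kalai, V. Kanade and O. Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. \emph{NIPS}.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45.

Kivinen, J., M. Warmuth and B. Hassibi (2006). The $p$-norm generalization of the LMS algorithm for adaptive filtering. \emph{IEEE Trans. Signal Process.} 54.

Kolar, M. and J. Sharpnack (2012). Variance function estimation in high-dimensions. arXiv:1205.4770.

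Latourelle-Vigeant, H. and T. Misiakiewicz (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86.

Li, S., H. Wei and X. Lei (2021). Heterogeneous overdispersed count data regressions via double penalized estimations. arXiv preprint.

Loh, P.-L. and M. Wainwright (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} 16.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Yee, T. (2015). \emph{Vector Generalized Linear and Additive Models}. Springer.

\endgroup
\end{document}
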